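# Pathwise Fluctuations of the Least Squares Risk up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the prediction risk of the minimum-norm least squares estimator with $p$ features as a random process in the sample size $n\asymp p$. We prove a functional central limit theorem for any well-conditioned covariance, any coefficient vector and features with four moments. It holds jointly on both sides of the interpolation threshold as soon as $|n-p|\to\infty$, and this condition cannot be dropped. We also find the probability that additional observations increase the risk, and show that the sample size at which they begin to do so follows Chernoff's law on the scale $p^{2/3}$.

## 1 Introduction

A larger training set can produce a worse predictor. Loog et al. (2019) exhibit this for standard learners. Nakkiran (2019) explains it for the minimum-norm least squares estimator, whose risk rises as $n$ approaches $p$ from below. Hastie et al. (2022) compute the first order limit of this risk.

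Li, Xie and Wang (2020) go to second order. They prove central limit theorems (CLTs) at a single sample size, with $p/n\to c\ne1$ and with identity covariance when $c>1$. The strongest extension we know is due to Li, Li and Wang (2026). They treat the variance component under a general covariance, assuming a Gaussian fourth moment and $4+\delta$ moments, and they leave open the bias and hence the total risk.

Two further gaps matter for the question of whether more data hurt. First, the larger sample contains the smaller one, so comparing their risks calls for a joint law. Second, the condition $c\neq1$ excludes the peak, where the effect is strongest. The contributions of this paper are the following.

- Theorems 4.1 and 4.2 give the joint Gaussian law of the bias and variance along the learning curve, for general covariance and under four moments. The distance $|n-p|$ may diverge arbitrarily slowly.
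- Theorem 4.3 identifies a universal limit process around the peak, and shows that normality fails when $|n-p|$ is fixed.
- Theorem 4.4 gives the probability that $m$ further observations hurt, and the law of the best sample size below the threshold.

## 2 Related work

**Double Descent** The first order risk formulas used below are those of Hastie et al. (2022). Cheng and Montanari (2024) prove non-asymptotic versions, and Zhu and Lu (2026) study large deviations of the risk. From Cheng and Montanari we take the idea of adding observations one at a time while moving the regularization, so that a resolvent becomes nearly a martingale. This is a discrete form of the method of characteristics, used for mesoscopic CLTs by Huang and Landon (2019).

**Random Matrix Theory** Bai and Silverstein (2004) prove the CLT for linear spectral statistics. Najim and Yao (2016) allow a general fourth cumulant, and we use their formulation of Gaussian approximation. Bai et al. (2007) and Pan and Zhou (2008) treat eigenvector statistics. Joint laws for nested samples appear in Dumitriu and Paquette (2018), and Dörnemann and Dette (2021) prove a functional CLT under twelve moments. These last two papers concern eigenvalue statistics with fixed test functions, and cover neither the bias nor the inverse near $n=p$. The logarithmic covariance kernel below is known for log-determinants (Hachem et al., 2008), and Li, Li and Wang (2026) also obtain weighted traces by differentiating a log-determinant. The only random matrix theorem our proofs invoke is the singular value bound of Livshyts (2021).

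Section 3 sets up the model, Section 4 states the results, and Section 5 evaluates them in closed form. Proofs are in the appendix.

## 3 Preliminaries

### 3.1 Problem, data and estimator

We observe one i.i.d. sequence $Y_i=\beta^Tx_i+\epsilon_i$, $i\ge1$. The feature vector $x_i\in\mathbb R^p$ has mean zero and covariance $\Sigma$. The noise is independent of the features, with mean zero and variance $\sigma^2$. Let $X_n$ have rows $x_1^T,\dots,x_n^T$. The estimator after $n$ observations is
$$\hat\beta_n=(X_n^TX_n)^+X_n^T(Y_1,\dots,Y_n)^T.$$

### 3.2 Bias, variance and risk

Let $\Pi_n$ be the orthogonal projection onto $\ker X_n$. For an independent test point $x_0$, the risk is
$$R_n=\mathbb E\big[(x_0^T\hat\beta_n-x_0^T\beta)^2\mid X_n,\beta\big]=B_n+\sigma^2V_n,$$
where
$$B_n=\beta^T\Pi_n\Sigma\Pi_n\beta,\qquad V_n=\operatorname{Tr}\{(X_n^TX_n)^+\Sigma\}.$$
For random $\beta$ we also consider $R_n^{\rm av}=\mathbb E[R_n\mid X_n]$. These are the risks $R_{\mathbf X,\beta}$ and $R_{\mathbf X}$ of Li, Xie and Wang (2020).

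## 4 Main Results

The main difficulty lies near the threshold. There the smallest nonzero sample eigenvalue tends to zero, and the usual self-consistent equation amplifies errors by $p/|n-p|$. Since $|n-p|$ may grow arbitrarily slowly, even a loss of $\log p$ is too much. We follow a resolvent along the sample and use an exact cancellation in its trace, equation (A.9), to obtain errors that vanish whenever $|n-p|\to\infty$.

### 4.1 Assumptions and more notations

The numbers $\sigma,r,c_0>0$ are fixed, and all limits are as $p\to\infty$.

- **(A)** $x_j=\Sigma^{1/2}z_j$, where the entries of the $z_j$ are i.i.d. from a fixed law with mean 0, variance 1 and fourth moment $\nu_4<\infty$. We write $\kappa=\nu_4-3$.
- **(B)** $\Sigma$ is deterministic, with eigenvalues in $[c_0,1/c_0]$.
- **(C1)** $\beta$ is deterministic and $\|\beta\|=r$.
- **(C2)** $\beta\sim N(0,r^2I_p/p)$, independently of the features and noise.

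A sequence $n=n(p)$ is *admissible* if $n\asymp p$ and $k=|n-p|\to\infty$. Primed symbols refer to a second admissible sequence $n'$. The scales of the fluctuations are
$$b_n=\sqrt k/p,\qquad v_n=p/k^2,\qquad e_n=v_n+b_n\mathbf 1\{n<p\}.$$

Put $H=\Sigma^{-1}$, $\theta=\Sigma^{-1/2}\beta$ and
$$A(\omega)=(H+\omega I)^{-1},\quad \tau=\operatorname{Tr}A,\quad \gamma_n=\frac{n\operatorname{Tr}A^2}{\tau^2},\quad \nabla=\frac{1}{1-\gamma_n(\omega)}\,\partial_\omega .$$
The means and covariances are expressed through a matrix $\Gamma(w)$ and two differential operators, which are always evaluated at a base point $w_n$.

*For $n<p$*, let $\omega_n>0$ solve $\omega\tau(\omega)=n$. Set $w=(\omega,\rho)$, $w_n=(\omega_n,0)$ and
$$\Gamma=\frac{(1-\rho)A}{\tau},\qquad \mathcal B_nh=-\nabla(\tau h),\qquad \mathcal V_nh=\nabla\Big(\frac{\partial_\rho h}{\tau}-\frac{n\nabla h}{\tau^2}\Big).$$
The first order values are $\bar B_n=\theta^TA^2\theta/(1-\gamma_n)$ and $\bar V_n=\gamma_n/(1-\gamma_n)$, at $\omega=\omega_n$.

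*For $n>p$*, set $w=\rho$, $w_n=k/n$ and
$$\Gamma=\frac{1-\rho}{p}I,\qquad \mathcal B_n=0,\qquad \mathcal V_n=\frac{p}{nk}\,\partial_\rho,\qquad \bar B_n=0,\qquad \bar V_n=\frac pk .$$

In both cases $\bar R_n=\bar B_n+\sigma^2\bar V_n$. With $y=\operatorname{Tr}\Gamma\Gamma'$ and $\circ$ the entrywise product, define
$$\begin{aligned}
\psi_t&=\tfrac12\log(1-t\operatorname{Tr}\Gamma^2)-\tfrac{\kappa t}{2}\operatorname{Tr}(\Gamma\circ\Gamma),\\
\Psi^V_t&=-2\log(1-ty)+\kappa t\operatorname{Tr}(\Gamma\circ\Gamma'),\\
\Psi^B_t&=\frac{2t(\theta^T\Gamma\Gamma'\theta)^2}{1-ty}+\kappa t\sum_i(\Gamma\theta)_i^2(\Gamma'\theta)_i^2 .
\end{aligned}$$
For $n\le n'$, with the first operator acting on $w$ and the second on $w'$, let
$$\mu_n=\mathcal V_n\psi_n,\qquad K^V(n,n')=\mathcal V_n\mathcal V_{n'}\Psi_n^V,\qquad K^B(n,n')=\mathcal B_n\mathcal B_{n'}\Psi_n^B,$$
and put $s_n^2=K^B(n,n)+\sigma^4K^V(n,n)$.

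A random vector is *asymptotically $N(0,K_p)$* if the Lévy–Prokhorov distance between its law and $N(0,K_p)$ tends to zero. All matrices $K_p$ below are bounded.

### 4.2 Underparametrized and overparametrized asymptotics

**Theorem 4.1.** *Assume (A), (B) and (C1), and let*
$$\hat B_n=(B_n-\bar B_n)/b_n,\qquad \hat V_n=(V_n-\bar V_n-\mu_n)/v_n .$$

*(i) For admissible $n_1,\dots,n_d$, on either side of $p$, the vector $(\hat B_{n_a},\hat V_{n_a})_{a\le d}$ is asymptotically centred Gaussian. Its bias and variance blocks are independent, with covariances $K^B(n,n')/(b_nb_{n'})$ and $K^V(n,n')/(v_nv_{n'})$.*

*(ii) Let $L\to\infty$, and let $J\subset\mathbb R\setminus\{0\}$ be compact with $p+xL\asymp p$ uniformly on $J$. Then $x\mapsto(\hat B_n,\hat V_n)$, where $n=p+\lfloor xL\rfloor$, is asymptotically equicontinuous on $J$.*

*(iii) If $n$ is admissible and $\liminf s_n/e_n>0$, then*
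$$\frac{R_n-\bar R_n-\sigma^2\mu_n}{s_n}\xrightarrow{d}N(0,1).$$
*Thus $\bar R_n+\sigma^2\mu_n\pm Z_{\alpha/2}s_n$ covers $R_n$ with probability tending to $1-\alpha$, where $Z_{\alpha/2}$ is the upper normal quantile. The condition on $s_n$ holds if $n>p$, or $\Sigma=I$, or $k/p\to0$, or the empirical variance of the eigenvalues of $\Sigma$ is bounded away from zero.*

**Remark 4.1.** No limiting spectrum of $\Sigma$ and no delocalization of $\beta$ is assumed. For $n>p$ any positive definite $\Sigma$ is allowed, because the risk does not depend on $\Sigma$ when $X_n$ has full rank.

Next we consider random coefficients.

**Theorem 4.2.** *Assume (A), (B) and (C2), and take finitely many admissible sample sizes below $p$.*

*(i) Theorem 4.1(i) holds with $\bar B_n$ replaced by $r^2\tau(\omega_n)/p$ and $\Psi_n^B$ replaced by*
$$\frac{2r^4}{p^2}\Big\{\frac{n(\operatorname{Tr}H\Gamma\Gamma')^2}{1-ny}+\operatorname{Tr}H^2\Gamma\Gamma'\Big\}.$$

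*(ii) Let $\mathcal W_n=\sigma^2\mathcal V_n+(r^2/p)\nabla$. The variables*
$$\big(R_n^{\rm av}-r^2\tau(\omega_n)/p-\sigma^2\bar V_n-\mathcal W_n\psi_n\big)/v_n$$
*are jointly asymptotically centred Gaussian, with covariances $\mathcal W_n\mathcal W_{n'}\Psi_n^V/(v_nv_{n'})$ for $n\le n'$.*

### 4.3 Asymptotics near the interpolation threshold

**Theorem 4.3.** *Assume (A), (B) and (C1). Let $L\to\infty$, $L/p\to0$, $n=p+\lfloor xL\rfloor$ and $\vartheta=\beta^TH\beta/(p^{-1}\operatorname{Tr}H)^2$. Then, as processes on compact subsets of $\mathbb R\setminus\{0\}$ with the uniform norm,*
$$\Big(\frac{V_n-\bar V_n}{v_n},\ \frac{p(B_n-\bar B_n)}{\vartheta\sqrt{2L}}\Big)\xrightarrow{d}\Big(1+\sqrt2\,\mathbb U(x),\ \mathbb W(\max(-x,0))\Big).$$
*Here $\mathbb W$ is a standard Brownian motion, and $\mathbb U$ is an independent centred Gaussian process with*
$$\mathbb E\,\mathbb U(x)\mathbb U(x')=\frac{|xx'|}{\{\max(x,x',0)-\min(x,x',0)\}^2}.$$
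*If instead $k$ is fixed and the features are standard Gaussian, no deterministic centring and scaling makes $R_n$ converge to $N(0,1)$.*

**Remark 4.2.** The limit of the variance component depends on neither $\Sigma$ nor $\nu_4$. Its values at $p-k$ and $p+k$ have correlation $1/4$. Below the threshold, the variance drives the fluctuations of the risk when $k\ll p^{4/5}$, and the bias does so when $k\gg p^{4/5}$.

### 4.4 When more data hurt

Define the variance per observation by
$$d_n^2=\big(\mathcal B_n\mathcal B_n\,\partial_t\Psi_t^B+\sigma^4\,\mathcal V_n\mathcal V_n\,\partial_t\Psi_t^V\big)\big|_{t=n}.$$
The formula for $\bar R_t$ makes sense for real $t\in(0,p)$.

**Theorem 4.4.** *Assume (A), (B) and (C1). Let $n$ be admissible with $\liminf s_n/e_n>0$, and write $\mathring R_j=R_j-\bar R_j$.*

*(i) If $m\to\infty$ and $m/k\to0$, then $(\mathring R_{n+\lfloor xm\rfloor}-\mathring R_n)/(d_n\sqrt m)$ converges weakly, on compact intervals, to a two-sided Brownian motion $\mathbb W(x)$. In particular, for integer $m$ and $\Phi$ the normal distribution function,*
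$$P(R_{n+m}>R_n)=\Phi\Big(\frac{\bar R_{n+m}-\bar R_n}{d_n\sqrt m}\Big)+o(1).$$

*(ii) Let $J\subset(0,1)$ be a compact interval and $n=\lfloor t_*\rfloor$, where $t_*/p\in J$ stays away from its endpoints. Suppose that $\bar R_t-\bar R_{t_*}\ge c(t-t_*)^2/p^2$ on $pJ$ for some fixed $c>0$. If $\hat n$ minimizes $R_j$ over the integers in $pJ$, then*
$$\frac{\hat n-t_*}{(2d_n/\bar R''_{t_*})^{2/3}}\xrightarrow{d}\arg\min_x\{\mathbb W(x)+x^2\},$$
*which is Chernoff's law. The denominator is of order $p^{2/3}$.*

**Remark 4.3.** Suppose that $n<p$, $k\asymp p$, and $\bar R$ has positive slope of order $1/p$. Two marginal confidence intervals separate only after order $\sqrt p$ further observations. Part (i) shows that any $m\to\infty$ with $m=o(p)$ already hurts with probability tending to one.

## 5 Examples

**Example 1.** Let $\Sigma=I$. Then $\Gamma=(1-\rho)I/p$. On functions of $\rho$ we have $\mathcal V_n=k^{-1}(1-\rho)\partial_\rho$ on both sides of $p$, and $\mathcal B_nh=kh$ for $n<p$. Put $x_{nn'}=\min(n,n',p)/\max(n,n',p)$. Then
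$$\mu_n=\frac1k\Big\{\frac{x_{nn}}{1-x_{nn}}+\kappa x_{nn}\Big\},\qquad K^V(n,n')=\frac1{kk'}\Big\{\frac{2x_{nn'}}{(1-x_{nn'})^2}+\kappa x_{nn'}\Big\},\tag{5.1}$$
and, for $n\le n'<p$,
$$K^B(n,n')=\frac{nk'}{p^3}\Big\{2r^4+\kappa\frac kp\|\beta\|_4^4\Big\}.\tag{5.2}$$

At $n=n'$, (5.1) reproduces the means and variances in Theorems 4.1, 4.2 and 4.4 of Li, Xie and Wang (2020). Our Theorem 4.2(i) gives the bias variance $2r^4k/p^2$, as in their Theorem 4.5. For fixed $\beta$ and $p/n\to c>1$, (5.2) gives
$$pK^B(n,n)=\frac{2(c-1)}{c^2}r^4+\kappa\frac{(c-1)^2}{c^3}\|\beta\|_4^4+o(1).$$
Their Theorem 4.3 omits the second term, so it requires $\kappa\|\beta\|_4^4\to0$. This is the kind of delocalization condition that appears in Pan and Zhou (2008).

**Example 2.** Let $\Sigma=I$ and $r>\sigma$. The curve $\bar R_t=r^2(1-t/p)+\sigma^2t/(p-t)$ is minimized at $t_*=p(1-\sigma/r)$, where $\bar R''_{t_*}=2r^3/(\sigma p^2)$. At this point $p^2d_n^2=2r^4+\kappa(\sigma/r)^2\|\beta\|_4^4+o(1)$. The scale in Theorem 4.4(ii) is therefore asymptotic to
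$$(p\sigma/r)^{2/3}\big(2+\kappa\sigma^2\|\beta\|_4^4/r^6\big)^{1/3}.$$

## A Proof of Theorem 4.1

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms, and $\operatorname{diag}M$ for the vector of diagonal entries. Transposes do not conjugate, and scalars stand for multiples of the identity. The statement "$X=O_a(x)$ on $\mathcal A$" means $\|X\mathbf 1_{\mathcal A}\|_{L^a}\le Cx$, and $o_a$ is defined likewise. All estimates are uniform in the time $j$ and the parameter $w$. It suffices to argue along subsequences, so each sample size is assumed to stay on one side of $p$.

### A.1 Three tools

**Lemma A.1** (Livshyts, 2021, Corollary 3). *For an $N\times m$ matrix with $N\ge m$ and i.i.d. entries as in (A), and for small $\varepsilon>0$,*
$$P\big(\sigma_{\min}<\varepsilon(\sqrt{N+1}-\sqrt m)\big)\le(C\varepsilon\log(1/\varepsilon))^{N-m+1}+e^{-cN}.$$
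*The constants depend only on the law of the entries.*

**Lemma A.2.** *Let $z$ be as in (A), and let $\xi(M)=z^TMz-\operatorname{Tr}M$ for complex $M$.*

*(a) $\|\xi(M)\|_{L^2}\le C\|M\|_F$ and $\|z^Tu\|_{L^4}\le C\|u\|$. For symmetric $M,M'$,*
$$\mathbb E\,\xi(M)\xi(M')=2\operatorname{Tr}MM'+\kappa\operatorname{Tr}(M\circ M').$$

*(b) For each $\varepsilon\in(0,1)$ there is a splitting $\xi=\xi^\flat+\xi^\sharp$, linear in $M$, with $\|\xi^\flat\|_{L^4}\le C_\varepsilon\|M\|_F$ and $\|\xi^\sharp\|_{L^2}\le\varepsilon\|\operatorname{diag}M\|$. Hence the variables $|\xi(M)|^2$, over all $p$ and $\|M\|_F\le1$, are uniformly integrable.*

*Proof.* The covariance formula and the $L^2$ bound follow by expansion. For martingale differences, the Burkholder and Minkowski inequalities give $\|\sum X_i\|_{L^4}^2\le C\sum\|X_i\|_{L^4}^2$. One application bounds $z^Tu$, and two bound the off-diagonal part of $\xi(M)$ in $L^4$. Split each $z_i^2-1$ into a bounded centred variable and a centred variable of $L^2$ norm at most $\varepsilon$, and let $\xi^\sharp$ collect the latter. ∎

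**Lemma A.3.** *Let $U_1\subset U_2$ be concentric closed polydiscs in $\mathbb C$ or $\mathbb C^2$, with radii in ratio $1:2$. Let $h$ be a random holomorphic function with $\|h(w)\|_{L^q}\le a$ on $U_1$ and $\|h(w)\|_{L^q}\le b$ on $U_2$, where $q\geq1$. Then $\|\sup_{U_1}|h|\|_{L^q}\le Ca^{3/4}b^{1/4}$.*

*Proof.* Rescale $U_1$ to unit radii. By Cauchy's formula, a Taylor coefficient of degree $l$ has norm at most $\min(a,2^{-l}b)\le a^{3/4}b^{1/4}2^{-l/4}$. Sum over the coefficients. ∎

### A.2 The resolvent flow

If $n<p$, the relations $n=\omega_n\tau(\omega_n)$ and $k=\operatorname{Tr}HA(\omega_n)$ give $\omega_n\asymp p/k$ and $\tau(\omega_n)\asymp k$. Fix a small $c_1>0$. Let $U_a$ be the closed polydisc centred at $w_n$ with radius $ac_1k/p$ in $\rho$ and, if $n<p$, radius $ac_1\omega_n$ in $\omega$. On $U_2$,
$$\Gamma^{-1}=n+D,\qquad\|D-D_0\|\le Cc_1k,\qquad D_0=\begin{cases}\tau(\omega_n)H,&n<p,\\0,&n>p.\end{cases}\tag{A.1}$$
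For $n>p$ this is immediate. For $n<p$ it follows from $(1-\rho)\Gamma^{-1}=\tau H+p-\operatorname{Tr}HA$, because each eigenvalue of $A$ varies by a factor $1+O(c_1)$. In particular $\|\Gamma\|\le C/p$ and $\|\Gamma-1/n\|\le Ck/p^2$.

Let $n\le n'$, $\bar k=\max(k,k')$ and $\underline k=\min(k,k')$. Since $\operatorname{Tr}\Gamma'=1-\rho'$, we have $1-ny=\rho'+\operatorname{Tr}D\Gamma\Gamma'$. At the base points this is positive and of order $\bar k/p$. On $U_2\times U_2'$ it varies by $O(c_1\bar k/p)$. Hence, for $0\le t\le n$,
$$\operatorname{Re}(1-ty)\asymp|1-ty|\asymp(\bar k+n-t)/p,\qquad|y|\asymp1/p.\tag{A.2}$$

In particular $|1-\gamma_n|\asymp k/p$ when $n<p$. By Cauchy's formula, for each fixed $a\le1$,
$$\mathcal B_n\text{ and }\mathcal V_n\text{ are integrals against measures on }U_a\text{ of total variation }O(k)\text{ and }O(v_n).\tag{A.3}$$
The first measure lives on a circle in $\{\rho=0\}$, and $\mathcal V_n$ annihilates constants.

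By (A.2), $\Psi_n^B=O(p^{-2}\bar k^{-1})$. Also $\Psi_n^V$ varies by $O(\underline k/\bar k)$ in the variable belonging to $\underline k$, and $\psi_t$ varies by $O(1)$ on $U_2$ for $t\le n$. Therefore
$$\frac{|K^B(n,n')|}{b_nb_{n'}}+\frac{|K^V(n,n')|}{v_nv_{n'}}\le C(\underline k/\bar k)^{1/2},\qquad\mu_n=O(v_n).\tag{A.4}$$

Let $Z_j$ have rows $z_1^T,\dots,z_j^T$, and put $S_j=Z_j^TZ_j$ and $\ell=\ell_j=k+n-j$. We often use $k\le\ell\le Cp$ and $\sum_{i\le j}\ell_i^{-a}\le C\ell_j^{1-a}$ for $a>1$. Define, for $j\le n$ and $j<n$ respectively,
$$G_j=(\Gamma^{-1}-j+S_j/\rho)^{-1},\qquad\tilde G_j=(\Gamma^{-1}-j-1+S_j/\rho)^{-1},$$
extended to $\rho=0$ by continuity. Then $G_0=\Gamma$. With $z=z_{j+1}$ and $q_j=\rho+z^T\tilde G_jz$, we have, whenever $q_j\neq0$,
$$\tilde G_j-G_j=G_j\tilde G_j=\tilde G_jG_j,\qquad G_{j+1}=\tilde G_j-\tilde G_jzz^T\tilde G_j/q_j.\tag{A.5}$$

Let $\Omega_j$ be the event that $\sigma_{\min}(Z_i)^2\ge c(p-i)^2/p$ for every $1\le i\le j$ with $|i-p|\ge k/2$. For small $c$, Lemma A.1 and a union bound give $P(\Omega_n)\to1$. Order eigenvalues increasingly. Comparing $S_j$ with $S_{p-l+1}$ shows that on $\Omega_j$,
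$$\lambda_l(S_j)\ge cl^2/p\qquad\text{for }\max(k,p-j)<l\le p.\tag{A.6}$$
Let $P_j$ be the orthogonal projection onto $\ker Z_j$ if $j\le p-k$, and let $P_j=0$ otherwise. On $\Omega_j$ its rank is $\ell+O(k)$.

**Lemma A.4.** *On $\Omega_j$, the matrices $G_j$ and $\tilde G_j$ are symmetric and holomorphic on $U_2$. Each has the form $P_j/\ell+\mathcal E$ with $\|\mathcal E\|\le Ck/\ell^2$ and $\|\mathcal E\|_*\le Ck/\ell$. In particular, each has operator norm $O(1/\ell)$ and nuclear norm $O(1)$.*

*Proof.* Let $N=D+n-j$ for $G_j$, and $N=D+n-j-1$ for $\tilde G_j$. Then $\|N-\ell\|\le Ck$.

Suppose $n<p$, so that $\operatorname{Re}N\succeq c\ell$. Let the columns of $W$ be an orthonormal basis of $\ker Z_j$, and set
$$G^0=W(W^TNW)^{-1}W^T,\qquad F=(Z_jN^{-1}Z_j^T)^{-1},\qquad T=N^{-1}Z_j^TF.$$
Then $T=(I-G^0N)Z_j^+$ and $F=T^TNT$. The Woodbury formula gives
$$(N+S_j/\rho)^{-1}=G^0+\rho\,T(I+\rho F)^{-1}T^T.$$
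The matrix $G^0-P_j/\ell=G^0(\ell-N)P_j/\ell$ has rank at most $\ell$ and norm $O(k/\ell^2)$. By (A.6), $\|T\|^2\le Cp/\ell^2$ and $\|T\|_F^2\le Cp/\ell$. Thus $\|\rho F\|\le Cc_1\le1/2$, and the last term obeys both bounds.

Suppose $n>p$, so that $N$ is scalar and $\operatorname{Re}(1/\rho)\ge cp/k$. Either $n-j\ge k/2$ or $\lambda_1(S_j)\ge ck^2/p$. In both cases $\operatorname{Re}(N+\lambda_l/\rho)\ge c(\ell+p\lambda_l/k)$. The eigenvalues $(N+\lambda_l/\rho)^{-1}$ with $l$ as in (A.6) are therefore $O(k/l^2)$, and these $l$ exceed $\ell/3$. If $j\le p-k$, the other eigenvalues equal $1/N=1/\ell+O(k/\ell^2)$. If $j>p-k$, then $\ell<3k$, and there are at most $k$ others, each $O(1/k)$. ∎

### A.3 Stopping and first estimates

Let $\mathbb E_j$ denote expectation given $Z_j$, and let $\xi_j(M)$ be $\xi(M)$ with $z=z_{j+1}$. Put
$$\xi_j=\xi_j(\tilde G_j),\qquad\xi_j^*=\sup_{U_1}|\xi_j|,\qquad\delta_j=\operatorname{Tr}(\tilde G_j-\Gamma),$$
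so that $q_j=1+\delta_j+\xi_j$. The quantities $u_j=G_j\theta$, $\tilde u_j=\tilde G_j\theta$ and $f_j=\theta^TG_j\theta$ are used only when $n<p$ and $\rho=0$.

Let $\mathcal A_0$ be the sure event, and define
$$\mathcal A_j^*=\mathcal A_j\cap\{\sup_{U_1}|\delta_j|\le\tfrac14\}\cap\{f_j(w_n)\le2f_0(w_n)\},\qquad\mathcal A_{j+1}=\mathcal A_j^*\cap\{\xi_j^*\le\tfrac14\}\cap\Omega_{j+1}.$$
The condition on $f_j$ is omitted if $n>p$. These events do not depend on $w$, so restricting to them preserves holomorphy.

Let $I_j$ be the indicator of $\mathcal A_j^*$, which is determined by $Z_j$. Let $\eta_j=1/q_j$ if $\xi_j^*\le1/4$, and $\eta_j=0$ otherwise. By (A.5), on $\mathcal A_j$,
$$G_j=\Gamma+\sum_{i<j}\Delta_i,\qquad\Delta_i=I_i\big(G_i\tilde G_i-\eta_i\tilde G_iz_{i+1}z_{i+1}^T\tilde G_i\big).$$

On $\mathcal A_j^*$ and for $w\in U_1$, we have $|\eta_j|\le2$ and
$$|\eta_j-1+\xi_j|\le C|\delta_j|+C\min(\xi_j^*,\xi_j^{*2}).$$
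By Cauchy's formula, $\xi_j^{*2}$ is at most a constant times an average of $|\xi_j(w)|^2$ over points of $U_2$. Lemmas A.2 and A.4 then show that $\ell\xi_j^{*2}$ is conditionally uniformly integrable. Consequently
$$\begin{gathered}|\mathbb E_j\eta_j-1|\le C(|\delta_j|+\ell^{-1}),\qquad\mathbb E_j|\eta_j-1|^2\le C(|\delta_j|^2+\ell^{-1}),\\ \mathbb E_j|\eta_j-1+\xi_j|^2\le C|\delta_j|^2+o(\ell^{-1}).\end{gathered}\tag{A.7}$$

For $n<p$ we have $G_j(w_n)\succeq cP_j/\ell$ and $f_0(w_n)\asymp1/p$. Hence $\|P_j\theta\|^2\le C\ell/p$ on $\mathcal A_j^*$. At $\rho=0$ we have $G_j=G_jP_j$ and $\tilde G_j=\tilde G_jP_j$, so on $\mathcal A_j^*$,
$$\|u_j\|^2+\|\tilde u_j\|^2\le C/(p\ell).\tag{A.8}$$

**Lemma A.5.** *$P(\mathcal A_n)\to1$. For $w\in U_1$, on $\mathcal A_j$,*
$$\operatorname{Tr}(G_j-\Gamma)=O_2(\ell^{-1}),\qquad\|\operatorname{diag}(G_j-\Gamma)\|=O_2(\ell^{-1}),$$
$$\max_{i\le j}|f_i-f_0|=O_2(p^{-1}\ell^{-1/2}),\qquad\|u_j-u_0\|_4=O_2(p^{-1/2}\ell^{-3/4}).$$

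By (A.5), the first two bounds then also hold for $\tilde G_j$, and the last holds for $\tilde u_j$ on $\mathcal A_j^*$.

*Proof. Step 1: the trace.* Let $M=(\ell-1)\tilde G_j^2-\tilde G_j$. Write $\tilde G_j=P_j/(\ell-1)+\mathcal E$, where $\mathcal E$ obeys the bounds of Lemma A.4. The leading terms cancel:
$$M=P_j\mathcal E+\mathcal EP_j-\mathcal E+(\ell-1)\mathcal E^2.$$
Thus $\|M\|\le Ck/\ell^2$ and $\|M\|_*+|\rho|\le Ck/\ell$. We also have the identities
$$(\ell-1)\tilde G_j-\ell G_j=(I-G_j)M,\qquad(\ell-1)z^T\tilde G_j^2z=z^TMz+q_j-\rho.$$
Together with (A.5) and $\operatorname{Tr}\Gamma=1-\rho$, they show that $\ell_j\operatorname{Tr}(G_j-\Gamma)=a_j$ on $\mathcal A_j$, where $a_0=0$ and
$$a_{j+1}-a_j=I_j\big\{(\operatorname{Tr}M-\rho)(1-\eta_j)-\eta_j\xi_j(M)-\operatorname{Tr}G_jM\big\}.\tag{A.9}$$
Since $|\delta_j|\le(|a_j|+C)/\ell$ and $\mathbb E_j\xi_j(M)=0$, (A.7) gives
$$|\mathbb E_j(a_{j+1}-a_j)|\le\frac{Ck}{\ell^2}(1+|a_j|),\qquad\mathbb E_j|a_{j+1}-a_j|^2\le\frac{Ck}{\ell^2}(1+|a_j|^2).$$
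Hence $\mathbb E(1+|a_{j+1}|^2)\le(1+Ck/\ell^2)\,\mathbb E(1+|a_j|^2)$. As $\sum_{j<n}k/\ell_j^2\le1$, we get $\mathbb E|a_j|^2\le C$. In particular $\delta_j=O_2(\ell^{-1})$ on $\mathcal A_j$, and $\eta_j-1=O_2(\ell^{-1/2})$ on $\mathcal A_j^*$.

*Step 2: the other three bounds.* Consider the linear maps $\Lambda(M)=\operatorname{diag}M$, $\theta^TM\theta$ and $M\theta$, the last with the norm $\|\cdot\|_4$. Assign to them $\alpha_j=\ell^{-3/2}$, $(p\ell)^{-1}$ and $p^{-1/2}\ell^{-5/4}$ respectively. Applying Lemma A.2 to each row gives
$$\mathbb E_j\|\tilde G_jz\|_4^4\le C\|\tilde G_j\|^2\|\tilde G_j\|_F^2\le C\ell^{-3}.$$
With (A.8) it follows in all three cases that, on $\mathcal A_j^*$,
$$\mathbb E_j\|\Lambda(\tilde G_jzz^T\tilde G_j)\|^2\le C\alpha_j^2,\qquad\|\Lambda(\tilde G_jG_j\tilde G_j)\|\le C\alpha_j/\ell.$$
Since $G_j\tilde G_j=\mathbb E_j\tilde G_jzz^T\tilde G_j-\tilde G_jG_j\tilde G_j$, we obtain $\|\Lambda(\Delta_j)\|=O_2(\alpha_j)$ and $\|\mathbb E_j\Lambda(\Delta_j)\|=O_2(\alpha_j\ell^{-1/2})$.

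The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are 2-smooth, so martingale differences satisfy $\mathbb E\|\sum X_i\|^2\le C\sum\mathbb E\|X_i\|^2$ with $C$ free of the dimension (Pinelis, 1994). By Doob's inequality, the maximal partial sum of the $\Lambda(\Delta_i)$, $i<j$, has $L^2$ norm at most
$$C\Big(\sum_{i<j}\alpha_i^2\Big)^{1/2}+C\sum_{i<j}\alpha_i\ell_i^{-1/2}\le C\alpha_j\ell_j^{1/2}.$$

*Step 3: the stopping is unlikely.* By the maximal bound, the condition on $f_j$ causes a stop with probability $O(1/k)$. On $\mathcal A_j$, $\delta_j$ is bounded on $U_2$, so Lemma A.3 gives $\sup_{U_1}|\delta_j|=O_2(\ell^{-3/4})$. The condition on $\delta_j$ thus causes a stop with probability $O(k^{-1/2})$.

Finally, write $\xi_j=\xi_j^\flat(\tilde G_j)+\xi_j^\sharp(\Gamma)+\xi_j^\sharp(\tilde G_j-\Gamma)$. By Lemmas A.2 and A.3, the suprema of these terms over $U_1$ are $O_4(C_\varepsilon\ell^{-1/2})$, $O_2(\varepsilon p^{-1/2})$ and $O_2(\ell^{-7/8})$ on $\mathcal A_j^*$. The last bound uses $a=C\ell^{-1}$ and $b=C\ell^{-1/2}$. Therefore
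$$\sum_{j<n}P(\mathcal A_j^*,\ \xi_j^*>1/4)\le C_\varepsilon k^{-1}+C\varepsilon^2+Ck^{-3/4}.$$
Let $p\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Conditional covariances

Consider the flows of $n\le n'$ with $k\asymp k'$. For $j\le n$ we have $\ell_j'=\ell_j+O(k)$ and $\ell_j'\asymp\ell_j$. Put $\varphi_j(y)=y/(1-jy)$. By (A.2), $|\varphi_j(y)|\le C/\ell$ and $1/\varphi_j(y)=n-j+O(k)$. Hence $\varphi_j(y)=1/\ell+O(k/\ell^2)$.

**Lemma A.6.** *Let $w\in U_{1/2}$, $w'\in U'_{1/2}$ and $j<n$. On $\mathcal A_j^*\cap\mathcal A_j^{*\prime}$:*

*(a) $\operatorname{Tr}G_j^2=\varphi_j(\operatorname{Tr}\Gamma^2)+O_2(\ell^{-2})$.*

*(b) $\mathbb E_j\xi_j\xi_j'=\partial_t\Psi_t^V|_{t=j}+O_1(k^{2/3}\ell^{-2}+\ell^{-3/2})$.*

*(c) If $n'<p$, $\rho=\rho'=0$ and $|\omega-\omega'|\ge cp/k$, then*
$$\mathbb E_j\,\xi_j(\tilde u_j\tilde u_j^T)\,\xi_j(\tilde u_j'\tilde u_j'^T)=\partial_t\Psi_t^B|_{t=j}+O_1(p^{-2}\ell^{-9/4}).$$

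*Proof.* (a) In this part $y=\operatorname{Tr}\Gamma^2$. Let $\mathcal X=\rho\partial_\rho+\frac{1-\rho}{\tau y}\partial_\omega$, without the second term if $n>p$. Differentiation gives $\mathcal X\Gamma=\Gamma-\Gamma^2/y$. Hence $\mathcal XG_j^{-1}=-G_j^{-1}+1/\varphi_j(y)$ and $\mathcal XG_j=G_j-G_j^2/\varphi_j(y)$. Taking traces,
$$\operatorname{Tr}G_j^2/\varphi_j(y)-1=(1-\mathcal X)\operatorname{Tr}(G_j-\Gamma).$$
The coefficients of $\mathcal X$ are at most constant multiples of the radii of $U_1$. By Cauchy's formula and Lemma A.5, the right side is $O_2(\ell^{-1})$.

(b) Let $y_j=\operatorname{Tr}G_jG_j'$ and $h_j=\ell_j^2\,\mathbb E\,I_jI_j'|y_j-\varphi_j(y)|$. We show that $h_j\le Ck^{2/3}$. If $\ell/k$ exceeds a large constant, then $P_j=P_j'$. So for every $j$, Lemma A.4 gives $y_j=1/\ell+O(k/\ell^2)$ and $\|G_j-G_j'\|_F^2\le Ck^2/\ell^3$. In particular,
$$2y_j=\operatorname{Tr}G_j^2+\operatorname{Tr}G_j'^2+O(k^2/\ell^3).$$
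The numbers $\operatorname{Tr}\Gamma^2-y$ and $\operatorname{Tr}\Gamma'^2-y$ are $O(k/p^2)$, and their sum is $O(k^2/p^3)$. By (A.2), the first two derivatives of $\varphi_j$ are $O(p^2/\ell^2)$ and $O(p^4/\ell^3)$ on the convex hull of $y$, $\operatorname{Tr}\Gamma^2$ and $\operatorname{Tr}\Gamma'^2$. Thus also
$$2\varphi_j(y)=\varphi_j(\operatorname{Tr}\Gamma^2)+\varphi_j(\operatorname{Tr}\Gamma'^2)+O(k^2/\ell^3).$$
By (a), $h_j\le C(1+k^2/\ell)$, which settles the range $\ell\ge k^{4/3}$.

For the remaining times we use (A.5). Dropping the index $j$ on the right,
$$y_{j+1}=\operatorname{Tr}\tilde G\tilde G'-\eta z^T\tilde G\tilde G'\tilde Gz-\eta'z^T\tilde G'\tilde G\tilde G'z+\eta\eta'(z^T\tilde G\tilde G'z)^2.$$
A product of $l$ of these matrices has trace $O(\ell^{1-l})$ and Frobenius norm $O(\ell^{1/2-l})$. Replacing the quadratic forms by traces, and then $\eta,\eta'$ by 1, therefore costs $O_1(\ell^{-5/2})$. Moreover,
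$$y_j=\operatorname{Tr}(\tilde G\tilde G'-\tilde G^2\tilde G'-\tilde G\tilde G'^2)+O(\ell^{-3}).$$
Hence $y_{j+1}=y_j+y_j^2+O_1(\ell^{-5/2})$. The sequence $\varphi_j(y)$ satisfies the same recursion with error $O(\ell^{-3})$. Subtracting, and using $(\ell-1)^2(1+2/\ell)\le\ell^2$, we find
$$h_{j+1}\le(1+Ck/\ell^2)h_j+C\ell^{-1/2}.$$
Iterate from the last $j$ with $\ell_j\ge k^{4/3}$, or from $h_0=0$ if there is none. This gives $h_j\le Ck^{2/3}$.

Finally, $\operatorname{Tr}\tilde G_j\tilde G_j'=y_j+O(\ell^{-2})$, and Lemma A.5 gives
$$\operatorname{Tr}(\tilde G_j\circ\tilde G_j')=\operatorname{Tr}(\Gamma\circ\Gamma')+O_1(\ell^{-3/2}).\tag{A.10}$$
Lemma A.2(a) now yields (b).

(c) At $\rho=0$ we have $\tau G_j=Q_j(\omega-j/\tau)$, where
$$Q_j(\zeta)=W\{W^T(H+\zeta)W\}^{-1}W^T$$
and $W$ is as in Lemma A.4. Write $\tau'=\tau(\omega')$. Since $1/\tau-1/\tau'=(\omega-\omega')y$, the resolvent identity for $Q_j$ gives
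$$(\omega-\omega')(1-jy)\,u_j^Tu_j'=f_j'/\tau-f_j/\tau'.$$
Subtract the case $j=0$, and apply (A.2) and Lemma A.5. This gives
$$u_j^Tu_j'=\frac{u_0^Tu_0'}{1-jy}+O_2(p^{-1}\ell^{-3/2}),$$
and the same holds for $\tilde u_j^T\tilde u_j'$. By Hölder's inequality, (A.8) and Lemma A.5,
$$\sum_i(\tilde u_j)_i^2(\tilde u_j')_i^2=\sum_i(u_0)_i^2(u_0')_i^2+O_1(p^{-2}\ell^{-9/4}).$$
Apply Lemma A.2(a). ∎

### A.5 Martingale expansion of the risk

On $\mathcal A_n$, for $m\le n$ and $w\in U_1$, define with principal logarithms
$$\mathcal L_m=\sum_{j<m}\big\{\log q_j-\operatorname{Tr}\log(I+\tilde G_j)+\operatorname{Tr}\Gamma\big\}.$$

For a small $c_2>0$, call $[n-c_2k,n]$ the *window* of $n$. For $m$ in the window, $w_m\in U_{1/8}$. Indeed $d\omega_m/dm=1/\operatorname{Tr}HA^2\asymp\omega_n/k$ if $n<p$, and $w_m=1-p/m$ if $n>p$. For $n<p$, the bound $|1-\gamma_m|\ge ck/p$ persists on $U_1$ for complex $m$ with $|m-n|\le2c_2k$. Cauchy's formula therefore strengthens (A.3) on the window:
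$$\mathcal B_m/k\text{ and }\mathcal V_m/v_n\text{ are measures on }U_{1/4}\text{, bounded and Lipschitz in }m/k\text{ in total variation.}\tag{A.11}$$

**Lemma A.7.** *On $\mathcal A_n$, for integers $m$ in the window,*
$$B_m-\bar B_m=\mathcal B_m(f_m-f_0),\qquad V_m-\bar V_m=\mathcal V_m\mathcal L_m.$$
*If $n<p$, then also $\operatorname{Tr}\Pi_n\Sigma-\tau(\omega_n)=\nabla\mathcal L_n(w_n)$.*

*Proof.* For $\rho\ne0$, the matrix determinant lemma gives
$$\exp\mathcal L_m=e^{m(1-\rho)}\rho^m\det(\Gamma G_m^{-1}).$$
If $m>p$, then $B_m=0$ and $V_m=\operatorname{Tr}S_m^{-1}$. The logarithmic derivative of the display at $\rho=1-p/m$ is $-m+m(m-p)V_m/p$, which proves the claim.

If $m<p$, put $g=(1-\rho)/\tau$, $\zeta=\omega-mg$ and $\lambda=\rho/g$. Then $(\zeta,\lambda)$ are local coordinates that vanish at $w_m$. Along $\rho=0$, with $\nabla$ formed from $\gamma_m$,
$$\partial_\zeta=\nabla,\qquad\partial_\lambda=\tau^{-1}\partial_\rho-m\tau^{-2}\nabla.$$
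Hence $\mathcal V_m=\partial_\zeta\partial_\lambda$. In these coordinates,
$$\exp\mathcal L_m=\frac{e^{m(1-\lambda g)}g^m}{\det(H+\zeta+mg)}\,\det(H+\zeta)\,\det\big(\lambda+Z_mA(\zeta)Z_m^T\big).$$
The logarithmic partial derivative of the fraction in $g$ is $m(1/g-\lambda-\tau)=0$. So along $\lambda=0$,
$$\partial_\lambda\mathcal L_m=\operatorname{Tr}(Z_mA(\zeta)Z_m^T)^{-1}-(\omega-\zeta).$$
Its $\zeta$-derivative at zero is
$$\operatorname{Tr}\{(Z_m\Sigma Z_m^T)^{-2}Z_m\Sigma^2Z_m^T\}-\frac{\gamma_m}{1-\gamma_m}=V_m-\bar V_m.$$
In the same way, $\partial_\zeta\mathcal L_m=\operatorname{Tr}\Pi_m\Sigma-\tau$ at the origin.

Finally, $Q_m(0)=\Sigma^{1/2}\Pi_m\Sigma^{1/2}$ and $\partial_\zeta Q_m=-Q_m^2$. Thus $B_m=\theta^TQ_m(0)^2\theta=\mathcal B_mf_m$, while $\bar B_m=\mathcal B_mf_0$. ∎

**Lemma A.8.** *For $w\in U_{1/2}$, on $\mathcal A_n$,*
$$\max_{m\le n}\Big|\mathcal L_m-\psi_m-\sum_{j<m}I_j\xi_j\Big|=o_1(1),$$
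$$\max_{m\le n}\Big|f_m-f_0+\sum_{j<m}I_j\xi_j(\tilde u_j\tilde u_j^T)\Big|=o_1(p^{-1}k^{-1/2}).$$

*Proof.* All terms below carry the factor $I_j$. In the $j$th summand of $\mathcal L_m$, the terms linear in $\delta_j$ cancel. The summand equals
$$\xi_j-\tfrac12\xi_j^2+\tfrac12\operatorname{Tr}\tilde G_j^2+O\big(\ell^{-2}+|\delta_j|^2+|\delta_j\xi_j|+\min(|\xi_j|^2,|\xi_j|^3)\big).\tag{A.12}$$
The first three errors are $O_1(\ell^{-3/2})$.

Split $\xi_j$ as in Lemma A.2. By Lemma A.5, $\xi_j^\sharp=O_2(\varepsilon(p^{-1/2}+\ell^{-1}))$. The last error in (A.12) is at most $8|\xi_j^\flat|^3+4|\xi_j^\sharp|^2$, so its expectations sum to at most $C_\varepsilon k^{-1/2}+C\varepsilon^2$. Similarly, $\sum_j\mathbb E|\xi_j^2-(\xi_j^\flat)^2|\le C\varepsilon$. The martingale with increments $(\xi_j^\flat)^2-\mathbb E_j(\xi_j^\flat)^2$ has variance at most $C_\varepsilon/k$.

We may therefore replace $\xi_j^2$ by $\mathbb E_j\xi_j^2$, at a cost $o_1(1)$ in the maximum. By Lemma A.6(a) and (A.10),
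$$\tfrac12\operatorname{Tr}\tilde G_j^2-\tfrac12\mathbb E_j\xi_j^2=\partial_t\psi_t|_{t=j}+O_1(\ell^{-3/2}).$$
Since $\psi_0=0$ and $\partial_t^2\psi_t=O(\ell^{-2})$, summing proves the first claim.

For the second claim, $\theta^T\Delta_j\theta=-\xi_j(\tilde u_j\tilde u_j^T)+r_j$, where
$$r_j=(1-\eta_j)(z^T\tilde u_j)^2-\tilde u_j^TG_j\tilde u_j.$$
The factor $1-\eta_j$ is bounded and tends to zero in probability. By (A.8) and Lemma A.2(b), $(p\ell)^2|z^T\tilde u_j|^4$ is uniformly integrable. Also $\mathbb E_j[\xi_j\cdot(z^T\tilde u_j)^2]=O(p^{-1}\ell^{-2})$ by Lemma A.2(a). With the last bound in (A.7), we conclude that
$$r_j=o_2(p^{-1}\ell^{-1}),\qquad\mathbb E_jr_j=o_2(p^{-1}\ell^{-3/2}).\tag{A.13}$$
Apply Doob's inequality to $\sum(r_j-\mathbb E_jr_j)$ and sum the conditional means. ∎

### A.6 Conclusion

**Part (i).** Lemmas A.7 and A.8 and (A.3) give
$$\hat V_n=\sum_{j<n}\xi_j(M_j^V)+o_P(1),\qquad\hat B_n=\sum_{j<n}\xi_j(M_j^B)+o_P(1),$$
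where $M_j^V=I_j\mathcal V_n\tilde G_j/v_n$ and $M_j^B=-I_j\mathcal B_n(\tilde u_j\tilde u_j^T)/b_n$. These matrices are real, symmetric and determined by $Z_j$. Since $\mathcal V_n$ annihilates $P_j/\ell$, Lemma A.4 and (A.8) give
$$\|M_j^V\|\le Ck/\ell^2,\qquad\|M_j^V\|_F+\|M_j^B\|_*\le C\sqrt k/\ell.\tag{A.14}$$
The squared Frobenius norms have deterministic bounds with bounded sum and maximum $O(1/k)$. The Lindeberg condition then follows from Lemma A.2(b).

Pass to a subsequence along which the $n_a$ are ordered, the normalized covariances converge, and each ratio $k_a/k_b$ converges in $[0,\infty]$. For a pair $n\le n'$, there are three kinds of summed conditional covariances.

- Between a variance term and a bias term, Lemma A.2(a) and (A.14) give the bound $C\sum_j\|M_j^V\|\,\|M_j^B\|_*=O(\underline k^{-1/2})$.
- If $\underline k/\bar k\to0$, the sum is at most $C\sum_{i\ge1}\sqrt{kk'}/\{(k+i)(k'+i)\}\to0$. This agrees with (A.4).
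- If $k\asymp k'$, sum Lemma A.6(b) and (c) over $j<n$. Since $\partial_t^2\Psi_t^V=O(\ell^{-2})$ and $\partial_t^2\Psi_t^B=O(p^{-2}\ell^{-3})$, the sums are $\Psi_n^V+o_1(1)$ and $\Psi_n^B+o_1(p^{-2}k^{-1})$ on $\mathcal A_n\cap\mathcal A'_{n'}$. Applying the operators by (A.3) gives the stated covariances.

In the last case, Lemma A.6(c) needs the two Cauchy circles to be separated. Let $a=c_1\min(\omega_n,\omega_{n'})/2$. Use radii $a$ and $a/2$ if $|\omega_n-\omega_{n'}|\le a/4$, and radius $a/16$ for both circles otherwise.

The martingale CLT (Hall and Heyde, 1980, Corollary 3.1), applied to linear combinations, proves (i).

**Part (ii).** A bounded number of overlapping windows covers $p+LJ$, so it suffices to treat one. The ratios $v_m/v_n$ and $b_m/b_n$ are of order one and Lipschitz in $m/k$ there. Uniformly on the window,
$$V_m-\bar V_m-\mu_m=\mathcal V_m\sum_{j<m}I_j\xi_j(\tilde G_j-P_j/\ell_j)+o_P(v_n).$$
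For each $w$, the maximum of the sum over $m$ is $O_2(1)$.

Cut the window into $N$ equal blocks and freeze $\mathcal V_m$ on each. By (A.11) the error is $O_P(v_n/N)$. After division by $v_n$, each frozen process is a martingale that has conditional variances at most $C/k$ and satisfies the Lindeberg condition. It is tight in the time $m/k$ by Aldous' criterion, and its jumps vanish, so it is asymptotically equicontinuous. Now let $N\to\infty$. The same argument applies to the bias, with $\mathcal B_m$ and the second expansion in Lemma A.8.

**Part (iii).** The CLT follows from (i), so only the lower bound on $s_n$ remains. For $n>p$ or $\Sigma=I$, it follows from (5.1), (5.2) and $\kappa\ge-2$. For $k/p\to0$, it follows from the covariance computation in Appendix C. By passing to a subsequence, we are left with $n<p$, $k\asymp p$ and eigenvalue variance bounded below.

Expand $\Psi_t^V$ and $\Psi_t^B$ in powers of $t$. Each coefficient is a positive semidefinite kernel in real $(w,w')$; for the linear term this uses $\kappa\ge-2$. For such a kernel $\Upsilon$ and a real differential operator $\mathcal D$ at $w_n$, the Cauchy–Schwarz inequality gives
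$$\mathcal D\mathcal D\Upsilon\ge\{\mathcal D\Upsilon(\cdot,w_n)\}^2/\Upsilon(w_n,w_n).$$

Let $\phi(w)=\operatorname{Tr}\Gamma(w)\Gamma(w_n)/\operatorname{Tr}\Gamma(w_n)^2$ and $\tau_i=\operatorname{Tr}A(\omega_n)^i$. The spread of the eigenvalues gives $\tau_1\tau_3-\tau_2^2\ge cp^2$. Also $\omega_n\|A(\omega_n)\|\le1-c$. Hence at $w_n$,
$$\partial_\zeta\phi=\frac{\tau_2/\tau_1-\tau_3/\tau_2}{1-\gamma_n}\le-c,\qquad\partial_\lambda\phi=-\frac{1-\omega_n\tau_3/\tau_2}{\tau_1(1-\gamma_n)}\le-\frac cp.$$
We have $\mathcal V_n(\phi^l)/l=\mathcal V_n\phi+(l-1)\partial_\zeta\phi\,\partial_\lambda\phi$. So one of the terms $2(ny)^l/l$, $l=2,3$, contributes at least $cp^{-2}$ to $K^V(n,n)$.

For the bias take $\Upsilon_l=2n(\theta^T\Gamma\Gamma'\theta)^2(ny)^l$, $l=1,2$. Then $\Upsilon_l(w_n,w_n)\asymp p^{-3}$, and the two ratios $\mathcal B_n\Upsilon_l(\cdot,w_n)/\Upsilon_l(w_n,w_n)$ differ by $\tau_1|\partial_\zeta\phi|\ge cp$. Thus $K^B(n,n)\ge c/p$. ∎

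## B Proof of Theorem 4.2

(i) Theorem 4.1 holds for every sequence of coefficient vectors of norm $r$. By scaling, it holds uniformly over $r/2\le\|\beta\|\le2r$, and hence conditionally on $\beta$. Gaussian moment bounds give
$$\theta^T\Gamma\Gamma'\theta=\frac{r^2}{p}\operatorname{Tr}H\Gamma\Gamma'+O_2(p^{-5/2}),\qquad\sum_i(\Gamma\theta)_i^2(\Gamma'\theta)_i^2=O_1(p^{-5}).$$
By (A.3), the normalized conditional covariances are deterministic up to $o_P(1)$. They yield the first term of the stated kernel. In particular, the conditional fluctuations are asymptotically independent of $\beta$.

It remains to add the fluctuation of $\bar B_n=\beta^T\mathcal B_n(H\Gamma)\beta$. After division by $b_n$, this is a quadratic form in a standard Gaussian vector, with bounded Frobenius norm and operator norm $O(\sqrt k/p)\to0$. Such forms are jointly asymptotically Gaussian. Since $1-\gamma_n=\operatorname{Tr}HA^2/\tau$ at $\omega_n$, the mean of $\bar B_n$ is $r^2\tau(\omega_n)/p$. Its covariances give the second term of the kernel.

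(ii) We have $\mathbb E[B_n\mid X_n]=(r^2/p)\operatorname{Tr}\Pi_n\Sigma$. By Lemma A.7, on $\mathcal A_n$,
$$R_n^{\rm av}-r^2\tau(\omega_n)/p-\sigma^2\bar V_n=\mathcal W_n\mathcal L_n,$$
where the stopping events may be formed with any fixed vector of norm $r$ in place of $\beta$. The argument for $\hat V_n$ used only that $\mathcal V_n$ is real, annihilates constants and satisfies (A.3). The operator $\mathcal W_n$ has the same properties. ∎

## C Proof of Theorem 4.3

By Theorem 4.1(i) and (ii), it suffices to compute the means and covariances for $k\asymp k'=o(p)$. By (A.1), $\Gamma=(1-\rho)(I+\Xi)/p$ with $\operatorname{Tr}\Xi=0$ and $\|\Xi\|\le Ck/p$. Hence
$$ny=\frac np(1-\rho)(1-\rho')+O(k^2/p^2).$$
By (A.2), $\psi_n$ and $\Psi_n^V$ differ from their versions for $\Sigma=I$ by $O(k/p)$. For $n<p$ we have $\gamma_n=n/p+O(k^2/p^2)$, so on functions of $\rho$ alone,
$$\mathcal V_n=\frac{\gamma_n}{n(1-\gamma_n)}\,\partial_\rho=\frac{1+o(1)}{k}\,\partial_\rho.$$
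Now (A.3) and (5.1) give
$$\frac{\mu_n}{v_n}\to1,\qquad\frac{K^V(n,n')}{v_nv_{n'}}=\frac{2kk'}{\{\max(n,n',p)-\min(n,n',p)\}^2}+o(1).$$

For $n\le n'<p$ and $\rho=\rho'=0$, we have $\Psi_n^B=(1+o(1))\,2\|\theta\|^4/(p^2k)$ uniformly. Moreover $k=\operatorname{Tr}HA(\omega_n)\sim\tau(\omega_n)\operatorname{Tr}H/p$, so
$$\mathcal B_n1=\frac{\gamma_n\tau^2}{n(1-\gamma_n)}\sim\frac{k}{(p^{-1}\operatorname{Tr}H)^2}.$$
Thus $K^B(n,n')\sim2\vartheta^2k'/p^2$, which is the Brownian covariance.

Now fix $k$ and let the features be standard Gaussian. Then $0\le B_n\le r^2$ and $V_n=\operatorname{Tr}F$, where $F$ is the inverse of the smaller Gram matrix of $X_n$. For an independent standard Gaussian vector $g$, the Wishart identity $\|g\|^2/g^TFg\sim\chi^2_{k+1}$ gives $g^TFg/p\xrightarrow{d}1/\chi^2_{k+1}$. Given $F$, the form $g^TFg$ has mean $V_n$ and $l$th moment at most $C_lV_n^l$. By the Paley–Zygmund inequality, $V_n/p$ is tight.

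Suppose some affine normalization of $R_n$ converged to $N(0,1)$. By convergence of types, every subsequential limit of $V_n/p$ would be Gaussian or constant. Being nonnegative, it would be constant. Fatou's lemma would then make all moments of $1/\chi^2_{k+1}$ finite, which is false. ∎

## D Proof of Theorem 4.4

**The size of $d_n$.** Let $d(t)$ be the expression defining $d_n^2$ at a general $t\in[0,n]$, with the operators held fixed. By the expansion in Section A.6, it is nonnegative and nondecreasing. By (A.2), $\partial_t\Psi_t^B=O(p^{-2}(k+n-t)^{-2})$, and $\partial_t\Psi_t^V$ varies by $O(k(k+n-t)^{-2})$ in $(w,w')$. So (A.3) gives $d(t)\le Ce_n^2k/(k+n-t)^2$. For every $N\geq1$,
$$s_n^2=\int_0^nd(t)\,dt\le Nk\,d_n^2+Ce_n^2/N.$$
Taking $N$ large shows that $d_n\asymp e_n/\sqrt k$.

**A local expansion.** Run the flow of a slightly larger sample size $n^+$, whose window contains $[n-ck,n+ck]$. By Lemma A.7, with probability tending to one,
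$$\mathring R_j=\mathcal B_j(f_j-f_0)+\sigma^2\mathcal V_j\mathcal L_j$$
throughout this range. Lemmas A.4, A.5 and A.8 give
$$\max_j|f_j-f_0|=O_1(p^{-1}k^{-1/2}),\qquad\max_j|\mathcal L_j(w)-\mathcal L_j(w_{n^+})|=O_1(1).$$
By (A.11), freezing both operators at $n$ costs $O_P(e_nh/k)$ for $|j-n|\le h\le ck$.

By (A.12), each increment of $\mathcal L$ is $\xi_j+O_1(1/k)$. The increments of $f$ are described by (A.13). Hence, uniformly for $|j-n|\le h$,
$$\mathring R_j-\mathring R_n=\mathcal M_j-\mathcal M_n+O_P(e_nh/k).\tag{D.1}$$
Here $\mathcal M$ is a martingale with increments $\xi_j(M_j)+o_2(d_n)$, where
$$M_j=I_j\big\{\sigma^2\mathcal V_n\tilde G_j-\mathcal B_n(\tilde u_j\tilde u_j^T)\big\},\qquad\|M_j\|_F\le Cd_n.$$
For $|j-n|=o(k)$, Lemma A.6 gives $\mathbb E_j\xi_j(M_j)^2=d_n^2+o_1(d_n^2)$. In applying its part (c), we use the circles bounding $U_{1/4}$ and $U_{1/2}$ at $\rho=0$. The cross term between bias and variance is $O(v_nb_nk^{-3/2})=o(d_n^2)$, as in (A.14).

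**Part (i).** Take $h$ to be a fixed multiple of $m$. The error in (D.1) is then $o_P(d_n\sqrt m)$. Lemma A.2(b) gives the Lindeberg condition, and the martingale functional CLT gives the Brownian limit. The formula for the probability follows because convergence of distribution functions to $\Phi$ is uniform.

**Part (ii).** Here $k\asymp p$, $e_n\asymp p^{-1/2}$ and $d_n\asymp1/p$. Implicit differentiation of $\omega\tau(\omega)=t$ shows that the $l$th derivative of $\bar R_t$ is $O(p^{-l})$ on $pJ$, for $l\le3$. With the assumed quadratic growth, this gives $\bar R''_{t_*}\asymp p^{-2}$. So $m=(2d_n/\bar R''_{t_*})^{2/3}\asymp p^{2/3}$. By (i) and Taylor's formula, on compact intervals,
$$\frac{R_{n+\lfloor xm\rfloor}-R_n}{d_n\sqrt m}\xrightarrow{d}\mathbb W(x)+x^2.\tag{D.2}$$

It remains to localize $\hat n$. Theorem 4.1 gives $\max_{j\in pJ}|\mathring R_j|=O_P(p^{-1/2})$, and hence $\hat n-n=O_P(p^{3/4})$. Apply (D.1) with $h=p^{4/5}$. Its error is $O_P(p^{-7/10})=o_P(p^{-2/3})$.

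On the shell $2^im<|j-n|\le2^{i+1}m$ within this range, $\bar R_j-\bar R_n\ge c4^ip^{-2/3}$. By Doob's inequality, $|\mathcal M_j-\mathcal M_n|$ exceeds half of this bound somewhere on the shell with probability at most $C8^{-i}$. Summing over large $i$ shows that $(\hat n-n)/m$ is tight.

The limit in (D.2) has continuous paths and almost surely a unique minimizer. The argmin continuous mapping theorem (Kim and Pollard, 1990) completes the proof. ∎
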